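\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newenvironment{sketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\Da}[2]{D_\alpha(#1\,\|\,#2)}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}\quad}

\title{Divergence Frontiers Without Convex Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence frontiers describe the trade-off between the precision and the recall
of a generative model. Their central property, due to Djolonga et al., is that
the Pareto frontier of the R\'enyi divergences to two distributions is traced by
the normalized power means of their densities. The known proof passes to
$f$-divergences, uses their convexity, and invokes a scalarization theorem that
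rests on separating hyperplanes. We replace these three steps by the
connectedness of the unit interval. The resulting proof is self-contained,
treats the inclusive and the exclusive frontier at once, and allows infinite
divergences. It also shows that every distribution off the power-mean path is
strictly improved, in both coordinates, by one on the path.
\end{abstract}

\section{INTRODUCTION}

A generative model $Q$ can differ from its target $P$ by producing implausible
samples, or by missing parts of the target. To tell these failures apart,
\citet{sajjadi2018} proposed reporting a precision-recall curve.
\citet{djolonga2020} placed this curve in a family. They compare an auxiliary
distribution $R$ with both $P$ and $Q$ in a R\'enyi divergence, and keep the
pairs of values that cannot be improved. These \emph{divergence frontiers}
underlie the MAUVE score for text generation \citep{pillutla2021}.

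The frontiers can be computed because the optimal $R$ form an explicit
one-parameter path from $P$ to $Q$. This is the main theorem of
\citet[Props.~1 and~2]{djolonga2020}. That the points of the path are optimal
follows from a one-line identity. The substantial half is that there are no other
optimal points, and for this the existing proof relies on the theory of convex
multi-objective optimization.

In this note we show that the second half follows directly from the first. Fix
any $R$ off the path. Each point of the path beats $R$ in at least one
coordinate. The initial point beats it in the first coordinate, and the final
point in the second. Since an interval is connected, some point of the path beats
it in both.

\myparagraph{Contributions}
(1) We prove the characterization for all orders $\alpha\in(0,1)\cup(1,\infty)$
and on any measurable space, using only Bernoulli's inequality, dominated
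convergence and the connectedness of $[0,1]$. The complete proof is
Appendix~\ref{app:main}.
(2) We obtain a stronger conclusion, which identifies the optimal distributions
and holds over every model class that contains the path.
(3) We apply the same argument to the KL divergence, and determine how the
exclusive frontier must be stated when the supports differ. These two extensions
are not used in (1).

\section{DIVERGENCE FRONTIERS}

All distributions live on one measurable space. Lower-case letters denote
densities with respect to a $\sigma$-finite measure $\mu$ that dominates the
distributions being compared. Nothing below depends on the choice of $\mu$. We
use the conventions $0^s=\infty$ for $s<0$ and $0\cdot\infty=0$.

\subsection{Choice of Divergence}

\begin{defn}[R\'enyi divergence]
For $\alpha\in(0,1)\cup(1,\infty)$,
\[
  \Da{P}{Q}=\frac{1}{\alpha-1}\log\int p^\alpha q^{1-\alpha}\,d\mu .
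\]
\end{defn}

We need one property of $D_\alpha$, its \emph{positivity}: it takes values in
$[0,\infty]$ and vanishes only when $P=Q$. This follows by integrating
Bernoulli's inequality
\[
  \frac{p^\alpha q^{1-\alpha}-\alpha p-(1-\alpha)q}{\alpha-1}\ge 0,
\]
in which equality holds only where $p=q$.

The auxiliary distribution can occupy either argument of the divergence. To treat
both choices together, we set
\begin{align*}
  \text{inclusive case:}&\quad d(P,R)=\Da{P}{R}, &&\beta=\alpha,\\
  \text{exclusive case:}&\quad d(P,R)=\Da{R}{P}, &&\beta=1-\alpha .
\end{align*}
In both cases
\begin{equation}\label{eq:dhat}
  \hat d(P,R):=\frac{e^{(\alpha-1)d(P,R)}}{\alpha-1}
  =\frac{1}{\alpha-1}\int p^\beta r^{1-\beta}\,d\mu
\end{equation}
is a strictly increasing function of $d(P,R)\in[0,\infty]$.

\subsection{Divergence Frontiers}

\begin{defn}[\citealp{djolonga2020}, Def.~2]
For a class $\mathcal M$ of distributions, the realizable region is
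$\{(d(P,R),d(Q,R))\mid R\in\mathcal M\}\subseteq[0,\infty]^2$. One point
\emph{strictly dominates} another if it is strictly smaller in both coordinates.
The frontier $\mathcal F_\alpha(P,Q\mid\mathcal M)$ consists of the points of the
region that no point of the region strictly dominates.
\end{defn}

When $\beta>0$, the distributions $P$ and $Q$ are arbitrary. When $\beta<0$, that
is, in the exclusive case with $\alpha>1$, we assume that they are mutually
absolutely continuous, and we choose densities with $\{p>0\}=\{q>0\}$. This loses
nothing from the original theorem, which defines $D_\alpha$ only under absolute
continuity and whose curves end at $\Da{P}{Q}$ and $\Da{Q}{P}$. We remove the
assumption in \S\ref{sec:supports}.

\section{CHARACTERIZATION OF THE FRONTIERS}

For $\lambda\in[0,1]$ define the power mean $m_\lambda$ and the distribution
$R_\lambda$ by
\begin{equation}\label{eq:path}
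  m_\lambda=\bigl((1-\lambda)p^\beta+\lambda q^\beta\bigr)^{1/\beta},\qquad
  Z_\lambda=\int m_\lambda\,d\mu,\qquad r_\lambda=m_\lambda/Z_\lambda .
\end{equation}
We have $m_\lambda\le p+q$. Also $m_\lambda>0$ on $\{p>0\}$ if $\lambda<1$, and
on $\{q>0\}$ if $\lambda>0$. Hence $0<Z_\lambda\le2$. We call
$(R_\lambda)_{\lambda\in[0,1]}$ \emph{the path}; it runs from $R_0=P$ to $R_1=Q$.

We begin with the known solution of the scalarized problem.\footnote{We pair
exponents with objectives as in the computation in the appendix of
\citet{djolonga2020}. The statement of their Proposition~1 lists the two
densities in the opposite order, and the exponent in their $\hat D_\alpha$ should
be read as in \eqref{eq:dhat}.}

\begin{prop}\label{prop:scalar}
For every $\lambda\in[0,1]$ and every distribution $R$,
\begin{equation}\label{eq:identity}
  (1-\lambda)\,\hat d(P,R)+\lambda\,\hat d(Q,R)=Z_\lambda^\beta\,\hat d(R_\lambda,R).
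\end{equation}
In particular, $R=R_\lambda$ is the unique minimizer of the left-hand side.
\end{prop}
\begin{sketch}
The integral in \eqref{eq:dhat} is linear in $p^\beta$.
\end{sketch}

We can now state the main theorem.

\begin{prop}\label{prop:main}
Let $R$ be any distribution.
\begin{enumerate}
\item[(i)] For every $\lambda$ with $R_\lambda\ne R$,
\[
  d(P,R_\lambda)<d(P,R)\quad\textbf{or}\quad d(Q,R_\lambda)<d(Q,R).
\]
\item[(ii)] If $R$ is not on the path, then for some $\lambda$,
\[
  d(P,R_\lambda)<d(P,R)\quad\textbf{and}\quad d(Q,R_\lambda)<d(Q,R).
\]
\end{enumerate}
Consequently, for every class $\mathcal M$ that contains the path,
\begin{equation}\label{eq:frontier}
  \mathcal F_\alpha(P,Q\mid\mathcal M)
  =\bigl\{(d(P,R_\lambda),\,d(Q,R_\lambda))\mid\lambda\in[0,1]\bigr\}.
\end{equation}
\end{prop}
\begin{sketch}
Part (i) is immediate from Proposition~\ref{prop:scalar}. For $R$ off the path,
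it says that the two sets of $\lambda$ on which the two inequalities hold cover
$[0,1]$. If they were disjoint, they would disconnect the interval.
\end{sketch}

Taking for $\mathcal M$ all distributions with a density gives both formulas of
\citet[Prop.~2]{djolonga2020}. Parts (i) and (ii) say more. The distributions
that attain the frontier are exactly the $R_\lambda$, and the frontier is
unchanged if we also discard points that can be improved in one coordinate at no
cost in the other.

\section{EXTENDING THE CHARACTERIZATION}

\subsection{The KL Divergence}

For $\alpha=1$ let $D_1=D_{\mathrm{KL}}$, where
$\KL{P}{Q}=\int p\log(p/q)\,d\mu$. In the inclusive case put
$m_\lambda=(1-\lambda)p+\lambda q$. In the exclusive case assume mutual absolute
continuity and put $m_\lambda=p^{1-\lambda}q^\lambda$. Normalize as in
\eqref{eq:path}.

\begin{prop}\label{prop:kl}
With these paths, Proposition~\ref{prop:main} holds for $\alpha=1$.
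\end{prop}
\begin{sketch}
Only the identity \eqref{eq:identity} and one dominating function have to be
replaced.
\end{sketch}

An exponential family that contains $P$ and $Q$ contains their exclusive path. So
the exclusive KL frontier over that family equals the frontier over any larger
class, which recovers the exclusive part of \citet[Prop.~4]{djolonga2020}.

\subsection{Different Supports}\label{sec:supports}

It remains to consider the exclusive case with $1\le\alpha<\infty$ and arbitrary
$P$ and $Q$. Let $S=\{p>0,\ q>0\}$, and call a point \emph{finite} if both of its
coordinates are.

\begin{prop}\label{prop:supports}
Let $\mathcal M$ be the class of all distributions. If $\mu(S)=0$, the exclusive
region has no finite point. Otherwise define $m_\lambda$ as before on $S$, and set
$m_\lambda=0$ off $S$ for all $\lambda\in[0,1]$. Then the two sides of
\eqref{eq:frontier} have the same finite points.
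\end{prop}
\begin{sketch}
Conditioning $P$ and $Q$ on $S$ translates the finite part of the region.
\end{sketch}

The path now starts at $P(\cdot\mid S)$ rather than at $P$, and this change is
necessary. Take $P=(\frac13,\frac13,\frac13)$ and $Q=(\frac13,\frac23,0)$. The
distribution $(\frac12,\frac12,0)$ attains a finite frontier point with first
coordinate $\log\frac32$. The distribution $P$ has first coordinate $0$, and every
$R_\lambda$ with $\lambda>0$ has first coordinate larger than $\log\frac32$. A
path started at $P$ would therefore miss this point.

\section{CONNECTIONS TO EXISTING WORK}

The closest work is the proof of \citet{djolonga2020}, which is the only earlier
proof for general $\alpha$ that we know of. Proposition~\ref{prop:scalar} and its
derivation are theirs, and they adapt it from \citet{nielsen2009}. The minimizer
also appears in \citet{amari2007}, and identities of this kind go back to
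\citet{sibson1969}. Part (i) of Proposition~\ref{prop:main} is the usual easy
direction of linear scalarization.

The two proofs differ in the converse. \citet{djolonga2020} identify $\hat d$
with an $f$-divergence, use the joint convexity of $f$-divergences, and cite the
theorem that linear scalarization reaches every Pareto optimum of a convex
problem \citep[\S4.7]{boyd2004}. That theorem is proved by separating convex sets.
It is stated for real-valued objectives, whereas the divergences here can be
infinite. Our converse uses none of these results. Its only analytic input is the
continuity of an explicit integral in the scalar $\lambda$, and infinite values
need no separate case.

Special cases have been studied since. \citet[App.~A]{pillutla2021} treat the
inclusive KL frontier, \citet{liu2021} analyze its estimation, and
\citet{zhang2025} construct KL Pareto sets in exponential families.

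The idea of using connectedness is itself old. For the exclusive KL divergence,
tuning a geometric mixture until one divergence takes a prescribed value is
classical in hypothesis testing \citep{hoeffding1965,blahut1974}. Connectedness
of an interval replaces separation or fixed-point arguments in proofs of minimax
theorems \citep{wu1959,komiya1988,ricceri2018}, and our covering step is the
one-dimensional Knaster--Kuratowski--Mazurkiewicz lemma. Our contribution is to
apply this idea to the frontiers of all finite positive orders, in a form that
needs neither monotonicity along the path nor any control of $d(P,R_\lambda)$ as
$\lambda\to1$.

Finally, the exclusive frontier of order $\alpha=\infty$ corresponds to the
precision-recall curve of \citet{sajjadi2018}. This was shown by
\citet{djolonga2020} for finite spaces and by \citet{siry2023} in general. That
case needs no connectedness, because a better distribution can be read off from
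$R$. If $R$ has finite coordinates $(a,b)$, then $r\le\min\{e^ap,e^bq\}$, and
unless equality holds almost everywhere, normalizing the right-hand side lowers
both coordinates. Proposition~\ref{prop:main}(ii) is the counterpart of this fact
for finite orders.

\section{CONCLUSIONS}

The characterization of the R\'enyi frontiers follows from two facts: the power
mean is the unique minimizer of a weighted objective, and its divergences vary
continuously with the weight. Connectedness then shows that the path misses no
optimal point. Since convexity of the model class plays no role, the same argument
is available for restricted classes whenever these two facts can be verified.

\appendix
\section{Proofs}

\subsection{The Main Theorem}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
Multiply $(1-\lambda)p^\beta+\lambda q^\beta=Z_\lambda^\beta r_\lambda^\beta$ by
$r^{1-\beta}$, integrate these non-negative functions, and divide by $\alpha-1$.
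This gives \eqref{eq:identity}. By positivity, its right-hand side is minimized
at $R=R_\lambda$ and nowhere else.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Part (i).} If both inequalities failed, the left-hand side of
\eqref{eq:identity} would be no larger at $R$ than at $R_\lambda$. This
contradicts the uniqueness in Proposition~\ref{prop:scalar}.

\emph{Continuity.} For $\lambda<1$,
\[
  e^{(\alpha-1)d(P,R_\lambda)}
  =Z_\lambda^{\beta-1}\int_{\{p>0\}}p^\beta m_\lambda^{1-\beta}\,d\mu,
  \qquad\text{where}\qquad
  0<p^\beta m_\lambda^{1-\beta}\le\frac{m_\lambda}{1-\lambda}\le\frac{p+q}{1-\lambda},
\]
because $(1-\lambda)p^\beta\le m_\lambda^\beta$. Since $m_\lambda$ is pointwise
continuous in $\lambda$, dominated convergence applies to this integral and to
$Z_\lambda$. Thus $d(P,R_\lambda)$ is finite and continuous on $[0,1)$. By
symmetry, $d(Q,R_\lambda)$ is finite and continuous on $(0,1]$.

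\emph{Part (ii).} Let $R$ be off the path, and put
\[
  U=\{\lambda\in[0,1]\mid d(P,R_\lambda)<d(P,R)\},\qquad
  V=\{\lambda\in[0,1]\mid d(Q,R_\lambda)<d(Q,R)\}.
\]
By (i), $U\cup V=[0,1]$. By positivity, $0\in U$ and $1\in V$. If $U$ and $V$ were
disjoint, then $U\subseteq[0,1)$ and $V\subseteq(0,1]$, so by continuity both
would be open in $[0,1]$. This is impossible because $[0,1]$ is connected. Any
$\lambda\in U\cap V$ satisfies (ii).

\emph{The frontier.} By (i), no point of the region strictly dominates a point
coming from the path. By (ii), every other point of the region is strictly
dominated by one coming from the path. This is \eqref{eq:frontier}.
\end{proof}

\subsection{The Extensions}

\begin{proof}[Proof of Proposition~\ref{prop:kl}]
We use the inequality $u\log(u/v)\ge u-v$, which is strict unless $u=v$. It gives
the positivity of $D_{\mathrm{KL}}$. It also shows that every KL integrand has an
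integrable negative part, so the integrals below can be added. It suffices to
check that $R_\lambda$ uniquely minimizes $(1-\lambda)d(P,R)+\lambda d(Q,R)$, and
that $d(P,R_\lambda)$ is finite and continuous on $[0,1)$. The rest of the proof
of Proposition~\ref{prop:main} is then unchanged. For $\lambda\in\{0,1\}$ the
first claim is positivity, so we check it for $0<\lambda<1$.

\emph{Inclusive case.} Here $Z_\lambda=1$. On $\{p>0\}$ and for $\lambda<1$,
\[
  -q\le p-m_\lambda\le p\log\frac{p}{m_\lambda}\le p\log\frac1{1-\lambda},
\]
so dominated convergence gives finiteness and continuity. Splitting the
logarithms at $m_\lambda$ gives
\[
  (1-\lambda)\KL{P}{R}+\lambda\KL{Q}{R}
  =(1-\lambda)\KL{P}{R_\lambda}+\lambda\KL{Q}{R_\lambda}+\KL{R_\lambda}{R}.
\]
The first two terms on the right are finite and do not depend on $R$, so
$R_\lambda$ is the unique minimizer.

\emph{Exclusive case.} Uniqueness follows from
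\[
  (1-\lambda)\KL{R}{P}+\lambda\KL{R}{Q}=\KL{R}{R_\lambda}-\log Z_\lambda ,
\]
in which both sides are infinite unless $R\ll P$. For continuity, write
\[
  \KL{R_\lambda}{P}
  =\frac1{Z_\lambda}\int_{\{p>0\}}m_\lambda\log\frac{m_\lambda}{p}\,d\mu-\log Z_\lambda .
\]
For $\lambda<1$ we have $m_\lambda\le p+q$ and
\[
  -p\le m_\lambda\log\frac{m_\lambda}{p}
  =\frac{\lambda}{1-\lambda}\,m_\lambda\log\frac{q}{m_\lambda}
  \le\frac{\lambda}{1-\lambda}\,q ,
\]
so dominated convergence applies again.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:supports}]
For $\alpha\ge1$, finiteness of both $\Da{R}{P}$ and $\Da{R}{Q}$ forces $R(S)=1$.
This settles the case $\mu(S)=0$. Otherwise let $P_S=P(\cdot\mid S)$ and
$Q_S=Q(\cdot\mid S)$, which are mutually absolutely continuous. A finite
divergence from $R$ to either of them also forces $R(S)=1$. Whenever $R(S)=1$,
\[
  \Da{R}{P}=\Da{R}{P_S}-\log P(S),\qquad \Da{R}{Q}=\Da{R}{Q_S}-\log Q(S).
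\]
The finite part of the region of $(P,Q)$ is therefore a translate of that of
$(P_S,Q_S)$. Only a finite point can strictly dominate another point, so the
finite parts of the two frontiers are related by the same translation. Now apply
Proposition~\ref{prop:main} or~\ref{prop:kl} to $(P_S,Q_S)$.

It remains to identify the path of $(P_S,Q_S)$ with the one in the statement. For
$\alpha=1$ the constants $P(S)$ and $Q(S)$ cancel on normalizing. For $\alpha>1$
they replace the weights $(1-\lambda,\lambda)$ by weights proportional to
$\bigl((1-\lambda)P(S)^{-\beta},\ \lambda Q(S)^{-\beta}\bigr)$, which is a
bijective reparametrization of $[0,1]$.
\end{proof}

\end{document}
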